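# A round-optimal private and decentralized power method for the whole spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The private power method lets an untrusted server learn leading eigenvectors from noisy sums. Its known guarantees need a number of rounds that grows with the dimension, and they degrade with the rank and coherence of the target space. We determine when a fixed number $L$ of rounds is enough.

Consider a symmetric $n\times n$ matrix whose rows have $\ell_1$-norm at most $d$, such as a graph or an item-item matrix. If $d\epsilon\ge n^{1/(L+1)+\alpha}$ for any fixed $\alpha>0$, then $L$ rounds of private matrix products recover the **entire matrix** with spectral error $o(d)$. No assumption on rank, gap or coherence is needed. For every $L$, the exponent $1/(L+1)$ is optimal among protocols that observe adaptively chosen linear functions of the matrix with Gaussian noise.

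For smaller errors we determine the number of rounds up to a factor of two. For even $L$, the optimal nontrivial error lies between $\sqrt{d/\epsilon}\,(n/d\epsilon)^{1/(2L)}$ and $\sqrt{d/\epsilon}\,(n/d\epsilon)^{1/L}$, up to logarithmic factors. These upper bounds use unrestricted server computation. A polynomial-time server reaches the $L$-round threshold with at most $3L+2$ rounds.

## 1 Introduction

Spectral clustering and graph-based recommendation rely on the eigenvectors of matrices built from personal data. The power method suits this setting because it touches the data only through products $AX$, which clients can compute locally, perturb and sum securely. Nicolas et al. [1], following [2, 3, 4], showed that the noise in such a product need only scale with the largest row norm of $X$. They used this to build a decentralized method with the accuracy of its centralized counterpart.

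Two questions remain. The first is whether the error can be made independent of both the dimension and the number of eigenvectors. The rank-free bound of [1] grows like $\sqrt n$. Coherence bounds [3, 5] remove this factor only for a few delocalized eigenvectors.

The second question concerns rounds, each of which synchronizes all clients. The convergence theorems prescribe at least logarithmically many, while the experiments of [1] use three. What can three rounds guarantee on a worst-case input?

We address both questions for matrices with bounded row sums. The answer is a hierarchy of thresholds. Approximating the whole matrix requires degree about $n^{1/2}$ in one round, $n^{1/3}$ in two, $n^{1/4}$ in three, and so on. At these thresholds, recovering an arbitrary matrix takes no more rounds than finding a single planted spike.

### 1.1 Contributions

- **A method that attains the threshold for every $L$.** Degree $n^{1/(L+1)+\alpha}$ suffices for vanishing relative error in $L$ rounds (Theorem 3.1). One run serves all eigenspaces at once.
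- **Bounds at every accuracy.** A second method matches the $L$-round lower bound using $2L$ rounds (Theorem 4.1). With $O(\sqrt{\log n})$ rounds its error is $\sqrt{d/\epsilon}\,n^{o(1)}$. To our knowledge, earlier bounds for this class had a polynomial dependence on $n$, even with a trusted curator.
- **A lower bound for all linear protocols.** Theorem 5.1 allows unlimited communication and computation. It applies to Krylov methods, momentum and two-sided sketches.

Section 2 defines the model and reviews earlier work. Sections 3 and 4 present the two methods, and Section 5 the lower bound. Section 6 treats decentralization and recommender systems. Proofs are in Appendix A.

## 2 Background Material and Related Work

**Matrix Norms and Notations.** We write $\|M\|$ for the spectral norm, $\|M\|_{2,\infty}$ for the largest Euclidean row norm, and $\|M\|_{\max}$ for the largest absolute entry. For $W\succeq0$, let $\|v\|_W=(v^\top Wv)^{1/2}$. The set $\mathcal K_d$ consists of the symmetric $n\times n$ matrices whose rows have $\ell_1$-norm at most $d$. Its members satisfy $\|A\|\le d$, so error $d$ is trivial. Throughout, $n$ exceeds a sufficiently large constant.

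### 2.1 Differential privacy

We use the adjacency of [1]. Two symmetric matrices are adjacent if their difference $F$ satisfies
$$\sum_i\|F_{i:}\|_1^2\le1.\tag{1}$$
A transcript is $(\epsilon,\delta)$-DP if its laws $P,P'$ on adjacent inputs satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for all events $S$. Fix $\delta\in(0,1)$ and $0<\epsilon\le8\log(1/\delta)$, and put
$$\sigma=\epsilon^{-1}\sqrt{8\log(1/\delta)},\qquad \kappa=d/\sigma .$$
Thus $\kappa$ is the degree measured in units of privacy noise. Informal statements suppress the dependence on $\delta$.

### 2.2 Linear protocols and private products

**Definition 2.1.** In an *$L$-round linear protocol*, the server chooses in round $\ell$ a linear map $\mathcal M_\ell$, of any output dimension, using its coins and the earlier answers. It observes $\mathcal M_\ell(A)+g_\ell$, where $g_\ell$ is a fresh standard Gaussian vector. On every execution, $\sum_\ell\|\mathcal M_\ell(F)\|^2\le\sigma^{-2}$ for all symmetric $F$ satisfying (1).

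Our methods use only the product operation of [1]. Given a batch size $p$ and a precision $\theta$, define $\mathsf{Prod}(X,\tau)$ for a matrix $X$ with at most $3Lp$ columns. It clips each row of $X$ to norm $2\tau\sqrt{3Lp}$ and returns
$$Y=\bar AX+\theta\tau G,\qquad \bar A=A/d,$$
where $G$ has independent standard Gaussian entries.

**Lemma 2.2.** If $\theta\ge4L\sqrt p/\kappa$, then $L$ adaptive calls to $\mathsf{Prod}$ form a linear protocol. Its transcript is $(\epsilon,\delta)$-DP on all symmetric inputs.

### 2.3 Existing bounds

**Private spectral methods.** Perturbing every entry gives error $O(\sigma\sqrt n)$ in one round. The rank-free bound of [1] also scales with $\sigma\sqrt n$, since its parameter $\mu_1$ is a row norm of a square orthogonal matrix and equals one. With a trusted curator, d'Orsi and Novikov [5] estimate the top-$k$ eigenspace with error about $\sigma\sqrt n\,\|U_k\|_{2,\infty}$ divided by the gap. This numerator is at least $\sigma\sqrt k$, and it reaches $\sigma\sqrt n$ for localized eigenvectors.

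The closest result is due to Fan et al. [6]. With a trusted curator and in polynomial time, they release the Laplacian of a graph of maximum degree $d$ with spectral error $\tilde O((nd)^{1/4}/\sqrt\epsilon)$. A second bound of theirs is nontrivial once $d\gg n^{1/4}$. Eliáš et al. [7] obtain nearly optimal error for cuts, also with a trusted curator.

**Techniques we build on.** Maintaining a set of consistent inputs goes back to the median mechanism [8], and denoising by regression over an $\ell_1$-ball to [9]. Lemma A.4 adapts the powering argument by which Arora, Barak and Steurer [10] relate small-set expansion to threshold rank. The last step of Algorithm 2 is a randomized range finder [11]. Learning structured matrices from products without privacy is studied in [12].

Our lower bound uses the truncated likelihood method of Simchowitz, El Alaoui and Recht [13]. Kacham and Woodruff [14] prove related round lower bounds for general linear measurements. Both works limit the number of queries and use dense Gaussian matrices. Here the number of queries is unlimited and the row sums must be small.

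## 3 Proposed Round-Optimal Power Method

**Theorem 3.1.** For every integer $L\ge1$ and every $\alpha\in(0,1]$ there are $\beta>0$ and $n_0$ with the following property. If $n\ge n_0$ and
$$\kappa\ge n^{1/(L+1)+\alpha},$$
then Algorithm 1 is an $(\epsilon,\delta)$-DP linear protocol with $L$ rounds. For every $A\in\mathcal K_d$, with probability at least $1-1/n$, its output satisfies
$$\|\hat A-A\|\le n^{-\beta}d .$$
Each round multiplies $A$ by at most $3n^{1/(L+1)+\alpha}$ vectors.

**Idea of the method.** The iterates are Gaussian vectors whose covariance the server does not know. After each product, the server subtracts the part that it can explain by a matrix in $\mathcal K_1$. This shrinks every coordinate by about $\kappa^{-1/2}$, so the next product needs less noise. The unexplained signal should survive and eventually stand out.

The difficulty is that subtraction can create new errors. Suppose $\bar A$ is proportional to $P-uu^\top$, where $P$ is a projector whose range contains the unit vector $u$. Once the server has learned and removed $P$, the remaining error lies along $u$, which the earlier products suppressed. Restarting from such directions loses rounds.

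We avoid this loss by learning more from each product. After round $\ell$, three tests determine the action of $\bar A$ on all vectors of sparsity about $n^{(\ell+1)/(L+1)}$. The next correction is therefore spectrally close to a matrix with very short rows. Such a matrix can be injected into the iterates at no cost in the order of the noise.

**Tests.** A covariance $\Gamma$ *fits* a matrix $\Xi$ of $p$ samples if
$$\Big|\,p^{-1/2}\|\Xi^\top v\|-\|v\|_\Gamma\Big|\le\theta\,\|\Gamma\|_{\max}^{1/2}\,\|v\|_1\quad\text{for all }v.\tag{2}$$
A matrix $K$ *explains* $p$ columns $(X,Y)$ of a call to $\mathsf{Prod}(\cdot,\tau)$ if
$$\|Y-KX\|_{2,\infty}\le2\theta\tau\sqrt p.\tag{3}$$
To *spend* a batch is to use it in a test and then discard it. Unspent columns are *live*.

**Parameters.** With $C_0$ a large absolute constant, set
$$p=\Big\lfloor \frac{n^{1/(L+1)+\alpha}}L\Big\rfloor,\qquad\theta=C_0\sqrt{\frac{\log n}p},\qquad\tau_\ell=n^{-\ell/(2L+2)},\qquad\nu_\ell=6^L\theta\tau_{\ell-1}.$$
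For symmetric $\Delta$, let $\mathrm{flat}_\ell(\Delta)$ be a symmetric $R$ minimizing $\|\Delta-R\|$ subject to $\|R\|_{2,\infty}\le\tau_\ell$.

> **Algorithm 1: Round-optimal private power method**
>
> **Initialization.** Draw $3L$ batches of $p$ independent columns $x\sim\mathcal N(0,I)$. Set $\mathcal H=\mathcal K_1$, and $W_0(K)=I$ for every candidate $K\in\mathcal H$.
>
> **For** $\ell=1,\dots,L$:
>
> 1. Apply $\mathsf{Prod}(\cdot,6^L\tau_{\ell-1})$ to the live columns. Write $y$ for the answer to $x$.
> 2. Spend a batch. Keep the $K\in\mathcal H$ that explain it and for which $W_{\ell-1}(K)$ fits its vectors $x$. Pick $B'\in\mathcal H$, and if $\ell=1$ set $B_0=B'$. Define
> $$D=B'-\mathrm{flat}_\ell(B'-B_{\ell-1}),\qquad z=y-Dx,$$
> $$Z(K)=(K-D)W_{\ell-1}(K)(K-D)+\nu_\ell^2I.$$
> 3. Spend a batch. Keep the $K$ for which $Z(K)$ fits its vectors $z$. Pick $B''\in\mathcal H$ and set $H=Z(B'')$.
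> 4. Spend a batch. Keep the $K$ for which
> $$\begin{pmatrix}Z(K)&(K-D)W_{\ell-1}(K)H\\ HW_{\ell-1}(K)(K-D)&HW_{\ell-1}(K)H\end{pmatrix}$$
> fits its stacked vectors $(z,Hx)$. Pick $B_\ell\in\mathcal H$.
> 5. Set $R=\mathrm{flat}_\ell(B_\ell-B_{\ell-1})$ and $W_\ell(K)=Z(K)+R^2$. Replace each live $x$ by $z+R\omega$, with a fresh $\omega\sim\mathcal N(0,I)$.
>
> **Output** $\hat A=dB_L$, or $0$ if $\mathcal H$ ever becomes empty.

All picks follow a fixed rule. The matrix $W_\ell(K)$ is the covariance that the live columns would have if $\bar A$ were $K$. Only Step 1 involves the clients.

**Corollary 3.2 (All eigenspaces).** Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. Let $U_k$ and $\hat U_q$ contain the leading eigenvectors of $A$ and $\hat A$. On the event of Theorem 3.1, simultaneously for all $k\le q<n$,
$$\|(I-\hat U_q\hat U_q^\top)U_k\|\le\frac{2n^{-\beta}d}{\lambda_k-\lambda_{q+1}}.$$

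This follows from Weyl's inequality and the Davis–Kahan theorem.

## 4 Proposed Bounds for Every Accuracy

Theorem 3.1 locates the point where approximation becomes possible. A simpler method reaches much smaller errors by paying a second round for each correction.

**Theorem 4.1.** Let $L\le\log n$ be even and $1\le\kappa\le n$. There are $(\epsilon,\delta)$-DP linear protocols with $L$ rounds that achieve the following for every $A\in\mathcal K_d$, with probability at least $1-1/n$. Here $C$ is an absolute constant.

(a) With unrestricted computation,
$$\|\hat A-A\|\le C\,2^L\log n\;\sqrt{d\sigma}\,\Big(\frac n\kappa\Big)^{1/L}.$$

(b) In polynomial time,
$$\|\hat A-A\|\le C\,2^L\log n\;\frac d{\kappa^{1/3}}\Big(\frac n{\kappa^{2/3}}\Big)^{1/L}.$$

For constant $\sigma$, six rounds in (a) give error $\tilde O(d^{1/3}n^{1/6})$, which improves on $(nd)^{1/4}$. Taking $L\approx\sqrt{\log n}$ gives $\sqrt{d\sigma}\,n^{o(1)}$.

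For fixed $L$, bound (b) is $o(d)$ once $\kappa\ge n^{3/(L+2)+\alpha}$. A polynomial-time server therefore reaches the $L$-round threshold with at most $3L+2$ rounds.

The method requires a proposed covariance $W$ to be supported by the samples $X$, in the sense that
$$\|v\|_W\le p^{-1/2}\|X^\top v\|+\theta\tau\|v\|_1\quad\text{for all }v.\tag{4}$$
For (a), take $p=\lfloor\kappa/L\rfloor$ and $\theta=C_0(\log n/p)^{1/2}$. For (b), take $p=\lfloor(\kappa/L)^{4/3}\rfloor$ and $\theta=C_0(\log n/p)^{1/4}$, and replace (4) by the stronger condition
$$\|W-XX^\top/p\|_{\max}\le\theta^2\tau^2.\tag{5}$$

> **Algorithm 2: Private power method with two rounds per correction**
>
> **Parameters.** Set $k=L/2$, $\rho=9\theta(\theta^2n)^{1/L}$ and $\tau_j=\rho(9\theta/\rho)^j$. Set $s_1=\rho$ and $s_{j+1}^2=4s_j^2+2\rho^2$.
>
> 1. Draw $k+1$ batches of $p$ standard Gaussian columns and apply $\mathsf{Prod}(\cdot,1)$. Spend a batch to choose $B_1\in\mathcal K_1$ that explains it. Replace each live $x$ by $y-B_1x$.
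> 2. **For** $j=1,\dots,k-1$:
>    - Apply $\mathsf{Prod}(\cdot,\tau_j)$ to the live columns. Spend a batch to choose $B_{j+1}\in\mathcal K_1$ that explains it and $W'\succeq0$ that satisfies (4), subject to
>    $$\|W'\|_{\max}\le\tau_j^2,\qquad(B_{j+1}-B_j)^2\preceq s_j^2I+W'.$$
>    - For each live $x$, draw a fresh $x'\sim\mathcal N(0,W')$. Apply $\mathsf{Prod}(\cdot,\tau_j)$ to these vectors to obtain $y'$. Replace $x$ by $\big(y+y'-B_{j+1}(x+x')\big)/\rho$.
> 3. Apply $\mathsf{Prod}(\cdot,\tau_k)$ to the last batch $X$ to obtain $Y$. Let $X^+$ be the pseudoinverse of $X$ restricted to singular values above $\rho\sqrt p$.
>
> **Output** the symmetric part of $d\big(B_k+(Y-B_kX)X^+\big)$. Output $0$ if $p=0$, if $\theta>1$, or if some choice is infeasible.

## 5 Lower Bound for All Linear Protocols

**Theorem 5.1.** There are absolute constants $c,C>0$ such that the following holds when $C\log n\le\kappa\le n$. For every $L\ge1$ and every $L$-round linear protocol, there is an $A\in\mathcal K_d$ on which, with probability at least $0.9$,
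$$\|\hat A-A\|\ge c\,\min\Big\{d,\ \frac{\sqrt{d\sigma}}{\log n}\Big(\frac n\kappa\Big)^{1/(2L)}\Big\}.$$

In particular, the error is at least $cd$ when $\kappa\le n^{1/(L+1)}/\log^2n$. The exponent in Theorem 3.1 is thus optimal for every $L$. Moreover, for fixed $L$, Theorem 4.1(a) with $2L$ rounds matches this bound up to logarithmic factors.

The hard input is a rank-one spike plus sparse Gaussian noise. A protocol that could locate the noisy entries would simply avoid them. We show that privacy prevents this: conditionally on any transcript, the set of noisy entries still contains an independent random set of half the original density.

## 6 Decentralized Version and Application to Recommender Systems

**Decentralization.** Suppose $A=\sum_{u=1}^sA^{(u)}$ is split among $s$ clients, under the Secure Aggregation assumptions of [1]. Client $u$ submits $A^{(u)}X/d$ plus Gaussian noise of variance $\theta^2\tau^2/s$. The sum has the law of $\mathsf{Prod}(X,\tau)$, so Theorems 3.1 and 4.1 apply to the server's view.

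If instead each vertex of a graph holds its own row, it can publish its row of the noisy product directly. This gives local edge privacy without cryptography, after multiplying $\sigma$ by $\sqrt2$.

**Unequal degrees.** The threshold can be stated in terms of the average degree.

**Corollary 6.1.** Let $d_i\ge\|A_{i:}\|_1$ be public bounds, let $D_A=\mathrm{Diag}(d_i)$, and let $\bar d\ge n^{-1}\sum_id_i$. Suppose $n\ge n_0$ and $\bar d/\sigma\ge(2n)^{1/(L+1)+\alpha}$. Then an $(\epsilon,\delta)$-DP linear protocol with $L$ rounds achieves, with probability at least $1-1/n$,
$$\big\|(D_A+\bar dI)^{-1/2}(\hat A-A)(D_A+\bar dI)^{-1/2}\big\|\le n^{-\beta}.$$

**Recommender systems.** The item-item matrix of [1] is $A=\sum_ur_ur_u^\top/\|r_u\|_1$, where $r_u\in\{0,1\}^n$ is the history of user $u$. Its row sums are the item degrees, which [1] treats as public. Deleting one interaction from a history of length $m$ gives
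$$\sum_i\|F_{i:}\|_1^2=1+4(m-1)/m^2\le2,$$
so it suffices to multiply $\sigma$ by $\sqrt2$.

Three rounds therefore recover the whole regularized, item-normalized matrix once the average item has $\sigma n^{1/4+\alpha}$ interactions.

## 7 Conclusion

For matrices with bounded row sums, $L$ rounds of private products approximate the whole spectrum once the degree, in units of privacy noise, passes $n^{1/(L+1)}$. No linear protocol has a smaller exponent. At every polynomial accuracy, the number of rounds is determined up to a factor of two.

**Limitations.** Algorithm 1 searches over all candidates and is not efficient. Its exponent $\beta$ decays rapidly with $L$, so the result is asymptotic and we make no empirical claim. We do not close the factor-two gap at high accuracy. The lower bound does not cover messages that are nonlinear in $A$.

## A Proofs of Results

### A.1 Privacy and sampling

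**Proof of Lemma 2.2.** As shown in [1], the inequality $\|F_{i:}X\|\le\|F_{i:}\|_1\|X\|_{2,\infty}$ and (1) give $\|FX\|_F\le\|X\|_{2,\infty}$. After rescaling to unit noise, one call has sensitivity at most
$$\frac{2\sqrt{3Lp}}{d\theta}\le\frac1{\sigma\sqrt L}.$$
This verifies Definition 2.1.

By [15], a unit-noise Gaussian mechanism of sensitivity $s$ is $(s^2/2)$-zCDP, and zCDP parameters add under adaptive composition. Moreover, $r$-zCDP implies $(r+2\sqrt{r\log(1/\delta)},\delta)$-DP. Here $r=1/(2\sigma^2)$, so the privacy loss is at most $\epsilon^2/(16\log(1/\delta))+\epsilon/2\le\epsilon$. ∎

All three parameter choices in Sections 3 and 4 satisfy $\theta\ge4L\sqrt p/\kappa$ when $C_0\ge4$. This proves the privacy claims.

**Lemma A.1.** Let $\Xi$ have $p\ge\log n$ independent $\mathcal N(0,\Gamma)$ columns, in dimension at most $2n$. For $C_0$ large enough, the following hold with probability at least $1-n^{-5}$:

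- $\Gamma$ satisfies (2) with $\theta=C_0\sqrt{\log n/p}$;
- $\|\Xi\Xi^\top/p-\Gamma\|_{\max}\le C_0^2\sqrt{\log n/p}\,\|\Gamma\|_{\max}$.

*Proof.* Let $G$ be a standard Gaussian matrix with $p$ rows, and let $T$ be a bounded set with Gaussian width $w(T)$. The matrix deviation inequality [16] states that, with probability at least $1-2e^{-u^2}$,
$$\sup_{t\in T}\big|\|Gt\|-\sqrt p\,\|t\|\big|\le C\Big(w(T)+u\sup_{t\in T}\|t\|\Big).$$
Take $T=\{\Gamma^{1/2}v:\|v\|_1\le1\}$. It is the convex hull of at most $4n$ vectors of norm at most $\|\Gamma\|_{\max}^{1/2}$, so $w(T)\le C(\|\Gamma\|_{\max}\log n)^{1/2}$. This gives the first claim. The second is Bernstein's inequality for products of Gaussians, with a union bound over entries. ∎

**Lemma A.2.** Suppose $K,K'\in\mathcal K_1$ explain the same batch, and $W$ satisfies (4) on it. Then every row of $K-K'$ has $W$-norm at most $6\theta\tau$.

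*Proof.* Such a row $v$ has $\|X^\top v\|\le4\theta\tau\sqrt p$ and $\|v\|_1\le2$. Apply (4). ∎

**Independence.** We analyze both algorithms with clipping removed. Each column then has its own independent Gaussian seeds: its initial value, its privacy noise and its fresh additions. Every matrix chosen by the server depends only on the seeds of spent columns. Conditionally on those seeds, the live columns and their answers are independent copies of a centered Gaussian vector. Lemma A.1 therefore applies to each batch when it is spent.

We also use $\Pr[\chi^2_m>4m]\le e^{-m/2}$. It shows that $\bar A$ explains a given batch except with probability $ne^{-p/2}$. It also shows that clipping is inactive, with the same exceptional probability, whenever the covariance passed to $\mathsf{Prod}(\cdot,\tau)$ has diagonal at most $\tau^2$. We verify this diagonal bound below.

Since $\theta\le1$ forces $p\ge C_0^2\log n$, the $O(L)$ exceptional events have total probability below $1/(2n)$. Outside them, the clipped and unclipped executions coincide.

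### A.2 Proof of Theorem 3.1

In this subsection, $C,c>0$ depend only on $L$ and $\alpha$ and may change from line to line. They change a bounded number of times and are uniform over candidates. A quantity is *negligible* if it is at most $Cn^{-c}$ in absolute value. A matrix is negligible if its spectral norm is.

Put $\zeta=n^{-\alpha/6}$. For large $n$ and every $\ell$,
$$\theta\tau_\ell\le\zeta^2\tau_{\ell+1},\qquad7\nu_\ell\le\tau_\ell.\tag{6}$$

We use three notions.

- A matrix is **tame** if it differs negligibly from a matrix whose rows and columns have $\ell_1$-norm at most $C$. Tame matrices have bounded spectral norm and are closed under sums, products and transposes.
- Let $\mathcal S_\ell=\{v:\|v\|\le1,\ \|v\|_1\le(\zeta\tau_{\ell+1})^{-1}\}$. For tame $M,M'$, write $M\equiv_\ell M'$ if $w^\top(M-M')v$ is negligible for all $v,w\in\mathcal S_\ell$.
- A matrix $W\succeq0$ **covers** $E$ if $\|Ev\|\le C\|v\|_W^c+Cn^{-c}$ whenever $\|v\|\le1$.

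**Lemma A.3.** Let all matrices below be tame, and write $\equiv$ for $\equiv_\ell$.

(i) If $M\equiv0$, then $M^\top\equiv0$, $NM\equiv0$ and $MN\equiv0$.

(ii) $M\equiv0$ if and only if $\|Mv\|$ is negligible for all $v\in\mathcal S_\ell$. In particular, $M^\top M\equiv0$ implies $M\equiv0$.

(iii) If $W$ covers $E$ and $M^\top WM\equiv0$, then $EM\equiv0$.

(iv) If $W$ covers a symmetric $E$, then $EWE$ covers $E$.

*Proof.* A tame matrix maps $\mathcal S_\ell$ into $C\mathcal S_\ell$ up to a negligible error. This gives (i). Testing $v$ against a vector of $\mathcal S_\ell$ close to $Mv/C$ gives the forward direction of (ii), and Cauchy–Schwarz gives the converse.

For (iii), $\|Mv\|_W$ is negligible on $\mathcal S_\ell$. Apply the covering inequality to $Mv/C$ and use (ii).

For (iv), if $\|v\|\le1$ then
$$\|Ev\|^2\le\|E(Ev)\|\le C\|Ev\|_W^c+Cn^{-c},$$
and $\|Ev\|_W=\|v\|_{EWE}$. ∎

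**Lemma A.4.** If $1\le\ell\le L$, $\Delta\in\mathcal K_2$ and $\Delta\equiv_{\ell-1}0$, then $\Delta-\mathrm{flat}_\ell(\Delta)$ is negligible.

*Proof.* Put $M=\Delta/2$ and $\mu=\zeta\tau_\ell\ge1/n$. By Lemma A.3(ii), there is $c>0$ such that, for large $n$ and all $v$,
$$\|Mv\|\le n^{-c}\max\{\|v\|,\mu\|v\|_1\}.$$
Since $\|M^je_i\|_1\le1$, induction gives $\|M^je_i\|\le\max\{n^{-cj},\mu\}$. Thus $\|M^re_i\|\le\mu$ for $r=\lceil1/c\rceil$.

Let $P$ project onto the eigenvectors of $M$ whose eigenvalues exceed $t=(2\zeta)^{1/r}$ in absolute value. Then $\|Pe_i\|\le\mu/t^r=\tau_\ell/2$. The symmetric matrix $\Delta P$ therefore has rows of norm at most $\tau_\ell$. Finally $\|\Delta-\Delta P\|\le2t$, which is negligible. ∎

The next proposition is deterministic. Let $\mathcal H_\ell$ be the candidate set after round $\ell$.

**Proposition A.5.** For $1\le\ell\le L$ and all $K,K'\in\mathcal H_\ell$:

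(a) $W_\ell(K)$ is tame, $\|W_\ell(K)\|\le36^\ell$, and $\|W_\ell(K)\|_{\max}^{1/2}\le6^\ell\tau_\ell$;

(b) $W_\ell(K)$ covers $K-B_\ell$;

(c) $K\equiv_\ell K'$.

*Proof.* We induct on $\ell$, noting that (a) also holds for $\ell=0$. Write $W=W_{\ell-1}(K)$, $E=K-D$ and $Z=Z(K)$. Let $W',E',Z'$ be the corresponding matrices for $K'$.

*Step 1: the corrections have short rows.* We claim that
$$D-B_{\ell-1}\quad\text{and}\quad B_\ell-B_{\ell-1}-R\quad\text{are negligible.}\tag{7}$$
For $\ell\ge2$, the matrices $B'$, $B_\ell$ and $B_{\ell-1}$ lie in $\mathcal H_{\ell-1}$. The claim follows from (c) at round $\ell-1$ and Lemma A.4.

For $\ell=1$, we have $D=B_0$. Lemma A.2 with $W=I$ gives $\|B_1-B_0\|_{2,\infty}\le6\nu_1\le\tau_1$, so $R=B_1-B_0$.

*Step 2: proof of (a).* By (7), $D$ and $R$ are tame, and hence so are $Z$, $H$ and $W_\ell(K)$. Zero is feasible in the definition of $\mathrm{flat}_\ell$, so $\|D-B_{\ell-1}\|\le2$ and $\|R\|\le4$. Thus $\|E\|\le4$ and
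$$\|W_\ell(K)\|\le16\cdot36^{\ell-1}+17\le36^\ell.$$

Next, $E=(K-B')+\mathrm{flat}_\ell(B'-B_{\ell-1})$. Rows of the first term have $W$-norm at most $6\nu_\ell$, by Lemma A.2. Rows of the second have $W$-norm at most $\tau_\ell\|W\|^{1/2}$. By (6),
$$\|Z\|_{\max}^{1/2}\le7\nu_\ell+6^{\ell-1}\tau_\ell\le(1+6^{\ell-1})\tau_\ell.\tag{8}$$
Adding $R^2$ increases the left side by at most $\tau_\ell$, which proves (a). The bounds on $Z$ hold for every candidate that survives the first test of the round, so they apply to $H$.

*Step 3: proof of (b).* The matrix $W$ covers $E$. For $\ell=1$ this holds because $W=I$. Otherwise it follows from (b) at round $\ell-1$ and (7). By Lemma A.3(iv), $Z\succeq EWE$ also covers $E$.

By (7), $K-B_\ell$ differs negligibly from $E-R$. Since $\|Rv\|=\|v\|_{R^2}$, the matrix $Z+R^2$ covers it.

*Step 4: what the tests reveal.* Suppose two covariances of bounded norm, with diagonals at most $C\tau_\ell^2$, fit the same batch. Consider a vector in $\mathcal S_\ell$, or a stack of two such vectors. By (2) and (6), its norms under the two covariances differ by at most
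$$\frac{C\theta\tau_\ell}{\zeta\tau_{\ell+1}}\le C\zeta .$$
Squaring and polarizing shows that the two bilinear forms differ negligibly on such vectors.

This applies to the second test by (8). It applies to the third as well, because
$$(HWH)_{ii}\le\|W\|\,\|H\|\,H_{ii}\le C\tau_\ell^2.$$
Writing $\equiv$ for $\equiv_\ell$, we obtain
$$Z\equiv H\equiv Z',\qquad(EW-E'W')H\equiv0,\qquad H(W-W')H\equiv0.\tag{9}$$

*Step 5: proof of (c).* Let $\Delta=K-K'=E-E'$. We first show that $H$ can be cancelled. If $M$ is tame and $HM\equiv0$, then $M^\top ZM\equiv0$ and $M^\top Z'M\equiv0$. Since $Z$ covers $E$ and $Z'$ covers $E'$, Lemma A.3(iii) gives
$$HM\equiv0\ \Longrightarrow\ EM\equiv0\ \text{ and }\ E'M\equiv0.\tag{10}$$
By transposition, $MH\equiv0$ implies $M\Delta\equiv0$. Applying this to (9) yields
$$(EW-E'W')\Delta\equiv0,\qquad H(W-W')\Delta\equiv0.$$
By (10), the second relation gives $E'(W-W')\Delta\equiv0$. Subtracting this from the first relation leaves
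$$\Delta W\Delta\equiv0.$$
Since $W$ covers $E$, Lemma A.3(iii) gives $E\Delta\equiv0$. Exchanging $K$ and $K'$ gives $E'\Delta\equiv0$. Hence $\Delta^2\equiv0$, and $\Delta\equiv0$ by Lemma A.3(ii). ∎

**Conclusion of the proof.** By construction, the live columns entering round $\ell$ have conditional covariance $W_{\ell-1}(\bar A)$. The three covariances tested for $K=\bar A$ are the true ones. While $\bar A$ survives, Proposition A.5(a) supplies the diagonal bound required in Section A.1. Thus, with probability at least $1-1/n$, no clipping occurs and $\bar A\in\mathcal H_L$.

Since $\tau_{L+1}=n^{-1/2}$, the set $\mathcal S_L$ is the whole Euclidean unit ball. Proposition A.5(c) therefore gives $\|B_L-\bar A\|\le Cn^{-c}$. Take $\beta=c/2$ and $n_0$ large enough. ∎

### A.3 Proof of Theorem 4.1

If $p=0$ or $\theta>1$, the claimed bound exceeds $d$ for a suitable $C$, so the zero output suffices. Otherwise, note that $\kappa\le n$ gives $\theta^2n\ge1$ for both parameter choices, so $\rho\ge9\theta$.

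Condition (5) implies (4). By Lemma A.1, the true covariance satisfies whichever condition is in use. We work outside the exceptional events of Section A.1.

Let $W_j$ be the covariance of the live columns after the update that uses $B_j$. We prove by induction that
$$\|W_j\|_{\max}\le\tau_j^2,\qquad(\bar A-B_j)^2\preceq s_j^2I+W_j.\tag{11}$$

*Base case.* We have $W_1=(\bar A-B_1)^2+\theta^2I$. By Lemma A.2, its diagonal is at most $37\theta^2\le\tau_1^2$.

*Inductive step.* By (11), the pair $(\bar A,W_j)$ is feasible for $(B_{j+1},W')$, so the choice exists. Put $E=\bar A-B_{j+1}$ and $V=W_j+W'$. Then
$$E^2\preceq2(\bar A-B_j)^2+2(B_{j+1}-B_j)^2\preceq4s_j^2I+2V,$$
and the new covariance is
$$W_{j+1}=\rho^{-2}\big(EVE+2\theta^2\tau_j^2I\big).$$
Applying Lemma A.2 to both $W_j$ and $W'$ bounds its diagonal by $74\theta^2\tau_j^2/\rho^2\le\tau_{j+1}^2$.

Let $P$ project onto the eigenvectors of $V$ with eigenvalue at most $\rho^2$. Then $\|EP\|^2\le4s_j^2+2\rho^2=s_{j+1}^2$ and $I\preceq P+V/\rho^2$. Hence
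$$E^2\preceq EPE+EVE/\rho^2\preceq s_{j+1}^2I+W_{j+1}.$$
This proves (11). The recurrence gives $s_k\le2^k\rho$.

*Last round.* Now put $E=\bar A-B_k$. The choice of $\rho$ gives $\theta\tau_k\sqrt n=\rho$. By (11), (4) and $\|v\|_1\le\sqrt n\|v\|$,
$$\|Ev\|\le(s_k+\rho)\|v\|+p^{-1/2}\|X^\top v\|\quad\text{for all }v.$$
The projector $\Pi=XX^+$ therefore satisfies $\|E(I-\Pi)\|\le s_k+2\rho$. Moreover,
$$(Y-B_kX)X^+=E\Pi+\theta\tau_kGX^+.$$
The matrix $G$ is independent of $X^+$, which has rank at most $n$ and norm at most $1/(\rho\sqrt p)$. An $n\times n$ standard Gaussian matrix has norm at most $3\sqrt n$ except with probability $e^{-n/2}$. Outside that event, the last term has norm at most $3/\sqrt p\le\rho$. Symmetrization does not increase the error, so
$$\|\hat A-A\|\le9(2^k+3)\,d\,\theta\,(\theta^2n)^{1/L}.$$
Substituting the two values of $\theta$ gives (a) and (b). The number of rounds is $1+2(k-1)+1=L$.

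In case (b), each choice is a bounded semidefinite feasibility problem of polynomial size, since the constraint on $(B_{j+1}-B_j)^2$ is a Schur complement. Solving to inverse-polynomial tolerance changes only the constants. ∎

### A.4 Proof of Theorem 5.1

**The input distribution.** Let $N=\lfloor n/2\rfloor$ and $q=\kappa/(8N)$. With $C_1$ a large absolute constant, set
$$b=\Big(\frac N{16\kappa}\Big)^{1/L},\qquad\lambda=\min\Big\{\frac\kappa2,\ \sqrt{\frac{\kappa b}{C_1\log n}}\Big\}.$$
Draw $u,v$ uniformly from $\{\pm1\}^N$. Independently, draw $N\times N$ matrices $\xi$ and $G$ with independent Bernoulli$(q)$ and standard Gaussian entries, respectively. With $\circ$ the entrywise product, define
$$a=\frac\lambda Nuv^\top,\qquad M=a+\xi\circ G,\qquad A=\frac\sigma{\sqrt2}\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$

We have $\mathbb Ee^{\xi_{ij}|G_{ij}|}\le1+2q$. Each row or column of $\xi\circ G$ thus has $\ell_1$-norm above $\kappa/2$ with probability at most $e^{-\kappa/4}$. So $A\in\mathcal K_d$ with probability $1-o(1)$.

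By Chernoff's bound, each row and column of $\xi$ has at most $\kappa$ ones with probability $1-o(1)$. Given such a $\xi$, the Gaussian series bound [17] gives $\Pr[\|\xi\circ G\|>s]\le2Ne^{-s^2/(2\kappa)}$. Thus, with probability $1-o(1)$,
$$\|\xi\circ G\|\le2\sqrt{\kappa\log n}.\tag{12}$$

Let $\hat M$ be $\sqrt2/\sigma$ times the upper right block of $\hat A$. We bound $\|\hat M-M\|$ from below with probability $1-o(1)$, uniformly over the server's coins. Averaging then yields a fixed hard input in $\mathcal K_d$. From now on the coins are fixed.

**The likelihood.** View $M$ as a vector in $\mathbb R^{N^2}$. Let $y_\ell$ be the transcript of the first $\ell$ rounds. Let $T_\ell$ stack the first $\ell$ measurement maps, acting on $M$. It is a function of $y_{\ell-1}$. Changing one entry of $M$ by one changes $A$ by $\sigma F$, with $F$ satisfying (1). Every column of $T_\ell$ therefore has norm at most one.

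Given $M$, the transcript density is proportional to $\exp(-\|y_\ell-T_\ell M\|^2/2)$. Integrating over $G$, for each fixed $y_\ell$, gives its density conditionally on $(u,v,\xi)$:
$$\phi_{\Sigma_\ell}(y_\ell-T_\ell a),\qquad\Sigma_\ell=I+T_\ell\,\mathrm{Diag}(\xi)\,T_\ell^\top.\tag{13}$$
Here $\phi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density. Put
$$J_\ell=T_\ell^\top\Sigma_\ell^{-1}T_\ell,\qquad \mathcal I_\ell=a^\top J_\ell a,\qquad \mathcal I_0=0.$$
Always $\operatorname{tr}J_\ell\le N^2$.

**Lemma A.6.** Let $t=\lceil24\log n\rceil$ and $h=4t/q$. With probability at least $1-1/n$, $\|J_\ell\|\le h$ for all $\ell$.

*Proof.* Condition on $(u,v,y_L)$. This fixes $T=T_L$ and its columns $m_e$. Switching $\xi_e$ from $0$ to $1$ adds $m_em_e^\top$ to $\Sigma_L\succeq I$. This multiplies the determinant by at most $2$ and does not decrease the exponential factor in (13). Hence, whatever the other entries of $\xi$ are, $\xi_e=1$ has conditional probability at least $q/\sqrt2$.

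Revealing the entries one at a time, we can couple $\xi$ with independent Bernoulli$(q/2)$ variables $\xi'_e\le\xi_e$.

We use the following matrix Chernoff bound [17]. If independent PSD matrices of size $r$ have norm at most $1/t$ and their sum has mean $I$, then the sum is at least $I/2$ except with probability $re^{-t/8}$.

Work on the range of $T$, so that $r\le N^2$, and put $S=tI+(q/2)TT^\top$. Apply the bound to the matrices $\xi'_eS^{-1/2}m_em_e^\top S^{-1/2}$ together with $t$ copies of $S^{-1}$. With probability at least $1-1/n$,
$$t\,\Sigma_L\succeq tI+T\,\mathrm{Diag}(\xi')\,T^\top\succeq\frac q4TT^\top.$$
Passing to principal submatrices gives $T_\ell T_\ell^\top\preceq h\Sigma_\ell$ for every $\ell$, which is the claim. ∎

**Case 1: $\lambda\ge16\sqrt{\kappa\log n}$.** In this case $b\ge2$. Let $P$ be the joint law of $(u,v,\xi,y_L)$. Let $Q$ be the law obtained by running the protocol without the spike $a$. Under $Q$, the pair $(u,v)$ is independent of $(\xi,y_L)$.

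By (13), the likelihood ratio after round $\ell$ is
$$\Lambda_\ell=\exp\big(a^\top T_\ell^\top\Sigma_\ell^{-1}y_\ell-\mathcal I_\ell/2\big).$$
The quantity $\Lambda_\ell^2e^{-\mathcal I_\ell}$ is the likelihood ratio for the spike $2a$, so its mean under $Q$ is one. By Cauchy–Schwarz, every event $\mathcal E$ determined by $(u,v,\xi,y_\ell)$ satisfies
$$P(\mathcal E,\ \mathcal I_\ell\le s)\le\sqrt{e^sQ(\mathcal E)}.\tag{14}$$

Set $t_\ell=\kappa b^\ell$, so that $t_L=N/16$. Under $Q$, condition on $(\xi,y_\ell)$. This fixes $J_{\ell+1}$; suppose its norm is at most $h$. The function
$$f(u,v)=\|J_{\ell+1}^{1/2}(u\otimes v)\|$$
is separately convex and $\sqrt{2hN}$-Lipschitz on $[-1,1]^{2N}$. Its mean is at most $(\operatorname{tr}J_{\ell+1})^{1/2}\le N$.

A separately convex $\gamma$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $s$ with probability at most $e^{-s^2/(8\gamma^2)}$ [18, Theorem 6.10]. Take $s^2=32hNt_\ell$. Except with probability $e^{-2t_\ell}$,
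$$\mathcal I_{\ell+1}=\frac{\lambda^2}{N^2}f^2\le2\lambda^2+\frac{64\lambda^2h}Nt_\ell\le\frac{C_1\lambda^2\log n}\kappa\,t_\ell\le t_{\ell+1}.$$
Here we used $h/N=32t/\kappa$ and $t_\ell\ge\kappa$. By (14),
$$P\big(\mathcal I_{\ell+1}>t_{\ell+1},\ \|J_{\ell+1}\|\le h,\ \mathcal I_\ell\le t_\ell\big)\le e^{-t_\ell/2}.$$
Summing over $\ell$ and using Lemma A.6 gives $P(\mathcal I_L\le N/16)=1-o(1)$.

Now let $\mathcal E=\{\|\hat M-a\|\le\lambda/4\}$. If two pairs $(u,v)$ and $(u',v')$ satisfy $\mathcal E$ for the same $\hat M$, then $\|uv^\top-u'v'^\top\|\le N/2$. This forces $|\langle u,u'\rangle|\ge N/2$. Hoeffding's inequality therefore gives $Q(\mathcal E)\le2e^{-N/8}$, and (14) gives $P(\mathcal E)=o(1)$.

Together with (12), this shows that $\|\hat M-M\|\ge\lambda/8$ with probability $1-o(1)$. Since $b\ge(n/\kappa)^{1/L}/48$, the theorem follows in this case.

**Case 2: $\lambda<16\sqrt{\kappa\log n}$.** Because $\kappa\ge C\log n$, the second term attains the minimum defining $\lambda$. Hence $(n/\kappa)^{1/(2L)}=O(\log n)$, and it suffices to prove $\|\hat M-M\|=\Omega(\sqrt\kappa)$.

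With probability $1-o(1)$, the support of $\xi$ has size $m\ge\kappa N/16$. Condition on $(u,v,\xi,y_L)$, which fixes $\hat M$. The entries of $G$ on the support are then Gaussian with precision matrix $I+T_\xi^\top T_\xi$, where $T_\xi$ consists of the corresponding columns of $T_L$.

Since $\operatorname{tr}T_\xi^\top T_\xi\le m$, at least $m/2$ eigenvalues of the covariance are at least $1/3$. A centered Gaussian puts the most mass on a ball of given radius when the ball is centered at the origin. So $\|\hat M-M\|_F^2$ stochastically dominates $\frac13\chi^2_{\lceil m/2\rceil}$. With probability $1-o(1)$,
$$\|\hat M-M\|^2\ge\frac{\|\hat M-M\|_F^2}N\ge\frac m{12N}\ge\frac\kappa{192}.\qquad∎$$

### A.5 Proof of Corollary 6.1

Split index $i$ into $k_i=1+\lfloor d_i/\bar d\rfloor$ copies, and define
$$\tilde A_{(i,a),(j,b)}=\frac{A_{ij}}{k_ik_j}.$$
The dimension of $\tilde A$ lies between $n$ and $2n$. Its rows have $\ell_1$-norm at most $d_i/k_i\le\bar d$. The map $A\mapsto\tilde A$ is linear, and it preserves adjacency because
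$$\sum_{i,a}\|\tilde F_{(i,a):}\|_1^2=\sum_i\|F_{i:}\|_1^2/k_i\le1.$$
Theorem 3.1 therefore provides $B$ with $\|B-\tilde A\|\le n^{-\beta}\bar d$.

Let $S=\mathrm{Diag}(k_i)$, and let $T_{(i,a),j}=k_i^{-1/2}\mathbf 1\{i=j\}$. The columns of $T$ are orthonormal, and $T^\top\tilde AT=S^{-1/2}AS^{-1/2}$. The matrix $\hat A=S^{1/2}T^\top BTS^{1/2}$ thus satisfies
$$\pm(\hat A-A)\preceq n^{-\beta}\bar d\,S\preceq n^{-\beta}(D_A+\bar dI).\qquad∎$$
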